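# The Limits of Convex Formulations for Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier from positive and unlabeled data (*PU classification*) becomes a convex problem when the positive samples receive a linear loss. We ask what can be learned with *arbitrary* convex Lipschitz losses, in any dimension and with any rule for turning the solution into a classifier. We show that convexity is a restriction on adaptivity. When the classes overlap, every such objective can be minimized to accuracy $1/N$ from $O(\log N)$ adaptively chosen means of the positive class. Conversely, for a known marginal, a learner that uses few such means can be rewritten as one convex objective. This yields unconditional lower bounds for problems that are solvable in polynomial time. We give a separable problem that has a convex formulation of polynomial complexity with negative labels, but whose best convex PU formulation has complexity $2^{\Theta(\sqrt d)}$. We also prove that no convex formulation of polynomial complexity learns linear classifiers under random label noise, even from fully labeled data.

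## 1. Introduction

Suppose that a binary classifier must be trained without negative labels. This situation is common:

- In *retrieval*, a user marks a few relevant items and leaves the rest unmarked.
- In *ecological surveys*, sightings of a species are recorded, but absences are not.
- In *medical records*, a missing diagnosis does not mean that a patient is healthy.

Treating the unlabeled samples as negative biases the classifier. The bias can be removed with a non-convex loss (du Plessis et al., 2014). It can also be removed by a convex objective, with one loss for the unlabeled samples and a composite loss for the positive ones (du Plessis et al., 2015). That paper proved that a convex composite loss must be linear, and found experimentally that its convex method was as accurate as the non-convex one. Later work on flexible models gave up convexity again (Kiryo et al., 2017).

This leaves a basic question. Does convexity cost anything, or could better losses and a better representation always restore it? Most negative results concern losses of a linear score. Those that cover general convex losses apply to problems that are already hard for statistical queries (Feldman et al., 2017), so they do not isolate the effect of convexity.

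In this paper, we answer the question for general convex losses. Our main observation is that unlabeled data *precondition* a convex PU objective. If the classes overlap, then averaging the positive loss over the unlabeled distribution reproduces its curvature up to a constant factor. A few means of the positive class then supply everything else.

We use this to characterize convex learnability under label noise, for a known marginal, by the number of rounds of statistical queries. We then separate convex PU classification both from convex supervised classification and from polynomial-time PU classification. To our knowledge, these are the first superpolynomial lower bounds against arbitrary convex losses for problems that statistical queries solve efficiently.

## 2. PU classification with a linear composite loss

In this section, we fix notation and recall the method of du Plessis et al. (2015).

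**Problem setting:** Patterns lie in a finite set $\mathcal X$. An *instance* consists of a marginal $p(x)$ and a posterior $\eta(x)=p(y=1\mid x)$. We write $\mathbb E_X$, $\mathbb E_1$ and $\mathbb E_{-1}$ for expectations over the marginal and the two classes. The class prior is $\pi=\mathbb E_X[\eta]$, so that
$$\pi\,\mathbb E_1[g]=\mathbb E_X[\eta g]$$
for every function $g$. The Bayes classifier is $f=\operatorname{sign}(2\eta-1)$, and the *error* of a classifier $h$ is $\Pr[h(X)\ne f(X)]$. A *problem* is a set of instances. Throughout, $0<\varepsilon\le 1/2$.

**Linear composite loss:** Let $\ell$ be a convex loss with $\ell(z)-\ell(-z)=-z$, such as the double hinge loss $\max(-z,0,(1-z)/2)$. The risk of the score $\langle\theta,\varphi(x)\rangle$ then equals
$$-\pi\,\mathbb E_1[\langle\theta,\varphi(X)\rangle]+\mathbb E_X[\ell(-\langle\theta,\varphi(X)\rangle)].\tag{1}$$
A related estimator for noisy labels is due to Natarajan et al. (2013). The positive class enters Eq. (1) through the single mean $\pi\mathbb E_1[\varphi]$, as emphasized by Patrini et al. (2016).

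## 3. General convex PU classification

In this section, we drop the special form of Eq. (1) and determine how much is gained.

**Formulation:** A *PU formulation* consists of a compact convex set $\Theta\subset\mathbb R^m$ of diameter at most 1, losses $L_{\rm P}(\theta;x)$ and $L_{\rm U}(\theta;x)$ that are convex and 1-Lipschitz in $\theta$, and an arbitrary *decoder* $\theta\mapsto h_\theta$. Its objective is
$$J(\theta)=\pi\,\mathbb E_1[L_{\rm P}(\theta;X)]+\mathbb E_X[L_{\rm U}(\theta;X)].$$
A *PN formulation*, which uses positive and negative labels, has $(1-\pi)\mathbb E_{-1}[L_{\rm N}(\theta;X)]$ as its second term instead.

The dimension $m$ is unrestricted, so kernel models are included. A regularizer may be absorbed into the losses, and the formulation may be drawn at random. We do not require $J$ to be an unbiased version of any supervised risk.

A formulation *$\varepsilon$-solves* a problem with *complexity* $N\in\mathbb N$ if, for each instance, with probability at least $1-\varepsilon$ over its draw,
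$$J(\theta)\le\min_\Theta J+\frac1N\quad\Longrightarrow\quad h_\theta\text{ has error at most }\varepsilon.\tag{2}$$
This is the usual guarantee for a surrogate loss. Stochastic gradient descent reaches this accuracy in expectation with $O(N^2)$ samples.

**Normalization:** Diameter $D$, Lipschitz constant $G$ and required accuracy $\gamma$ rescale to $N=\lceil DG/\gamma\rceil$. For example, if $\|\varphi\|\le1$ and the classes are separated with margin $\gamma_0$, the double hinge loss has $N=O(1/(\gamma_0\varepsilon))$. Every PU formulation gives a PN formulation of complexity $2N$, with losses $L_{\rm P}+L_{\rm U}$ and $L_{\rm U}$.

Euclidean geometry is no restriction in polynomial dimension. Suppose that the losses are only known to be convex with values in $[0,1]$ on a convex body in $\mathbb R^m$, and that accuracy $\gamma\le1$ suffices. By John's theorem, we may place the body between the centered balls of radii $1$ and $m$. Shrinking it by the factor $1-\gamma/4$ makes the losses $(4/\gamma)$-Lipschitz and raises the infimum by at most $\gamma/2$. Hence $N\le\lceil16m/\gamma^2\rceil$.

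**Mean algorithms:** A *query* is a map $g$ from $\mathcal X$ to the unit ball of a Euclidean space. A *P-query* asks for $\mathbb E_X[\eta g]$, and a *U-query* asks for $\mathbb E_X[g]$. These are vector versions of the statistical queries of Kearns (1998) and Denis (1998).

A *mean algorithm with $R$ rounds and cost $Q$* adaptively makes at most $R$ P-queries and at most $Q$ U-queries. An answer is *valid* if it is within Euclidean distance $1/Q$ of the truth. The algorithm $\varepsilon$-solves a problem if, for each instance, with probability at least $1-\varepsilon$ over its coins, all valid answers lead to error at most $\varepsilon$. For a known marginal, one round is equivalent to a non-adaptive batch of $\operatorname{poly}(Q)$ scalar statistical queries (see Appendix A.6).

Eq. (1) needs one round. The next theorem says that general convex losses need only a few more. All proofs are in Appendix A.

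**Theorem 1.** *Suppose that $a\le\eta\le b$ in every instance, where $0<a<b\le1$, and let $\rho=1-a/b$. If a PU formulation of complexity $N$ $\varepsilon$-solves the problem, then so does a mean algorithm with*
$$R=\left\lceil\frac{\log(8N)}{\log(1/\rho)}\right\rceil$$
*rounds and cost $O(N^2R^3)$. The same holds for PN formulations if also $a\le1-\eta\le b$.*

There is a converse.

**Theorem 2.** *Suppose that all instances have the same marginal. If a mean algorithm with $R$ rounds and cost $Q$ $(\varepsilon/2)$-solves the problem, then a PU formulation of complexity $(RQ/\varepsilon)^{O(R)}$ $\varepsilon$-solves it.*

**Characterization:** For each $d$, fix a marginal and a class $\mathcal C_d$ of classifiers. For $0<\tau\le1$, let $\mathcal P_\tau$ be the problem with posteriors $\eta=(1+\tau f)/2$, $f\in\mathcal C_d$. Thus labels are flipped with probability $(1-\tau)/2$. Efficient noise-tolerant learning conventionally allows resources polynomial in $d$, $1/\varepsilon$ and $1/\tau$.

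**Corollary 3.** *The following hold for PU formulations and for PN formulations alike.*

*(a) $\mathcal P_\tau$ can be $\varepsilon$-solved with complexity $\operatorname{poly}(d,1/\varepsilon,1/\tau)$ for all $\varepsilon$ and $\tau$ if and only if $\mathcal P_1$ can be $\varepsilon$-solved for all $\varepsilon$ with $O(1)$ rounds and cost $\operatorname{poly}(d/\varepsilon)$.*

*(b) For fixed $\tau<1$, $\mathcal P_\tau$ can be $\varepsilon$-solved for all $\varepsilon$ with complexity quasi-polynomial in $d/\varepsilon$ if and only if $\mathcal P_1$ can be $\varepsilon$-solved for all $\varepsilon$ with $\operatorname{polylog}(d/\varepsilon)$ rounds and quasi-polynomial cost.*

## 4. Hard problems for convex PU classification

In this section, we present three efficiently solvable problems on which convexity is expensive.

**Separable classes:** Let $x=(j,u,v)$ be uniform on $\{1,\dots,d\}\times\{0,1\}^{d+1}\times\{0,1\}^{d+1}$. For a binary string $z$ of length at most $d$, put
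$$\chi_z(u)=(-1)^{u_0+\sum_i z_iu_i}.$$
An instance is given by a secret $s\in\{0,1\}^d$, whose first $j$ bits are written $s_{\le j}$. The pattern $x$ is negative exactly when
$$\chi_{s_{\le j}}(u)=1\quad\text{and}\quad\chi_s(v)=1.$$
The labels are deterministic, the marginal is known, and $\pi=3/4$.

**Theorem 4.** *For this problem, with $\varepsilon=1/5$:*

*(a) A polynomial-time algorithm recovers $s$ with high probability from $O(d^2\log d)$ positive samples.*

*(b) There is a PN formulation of complexity $O(d^{3/2})$ and dimension $O(d^4)$.*

*(c) Every PU formulation has complexity at least $2^{\sqrt{d/2}}/150$, and complexity $2^{O(\sqrt d)}$ is attainable.*

*(d) Every PU formulation with affine $L_{\rm P}$, as in Eq. (1), has complexity $\Omega(2^{d/4})$.*

Thus it is cheap to do without negative labels, and cheap to insist on convexity, but expensive to do both. Parts (c) and (d) also show that nonlinear losses on the positive samples can help greatly.

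**Constant label noise:** Under label noise, negative labels no longer help.

**Theorem 5.** *Fix $0<\tau<1$. Keep the marginal above, and let $\eta=(1+\tau\chi_{s_{\le j}}(u))/2$. This problem is solvable in polynomial time. For $\varepsilon=1/5$, the least complexity of a PU formulation and that of a PN formulation are both $2^{\Theta(\sqrt d)}$.*

**Linear classifiers:** Now let $\mathcal X=\{0,1\}^d$ with an arbitrary marginal, and let $\eta=(1+\tau f)/2$ for a linear classifier $f$. Statistical queries solve this problem in time $\operatorname{poly}(d,1/\varepsilon,1/\tau)$ (Blum et al., 1998). They can be answered from PU data, because $\tau\mathbb E_X[fg]=2\pi\mathbb E_1[g]-\mathbb E_X[g]$.

**Theorem 6.** *Let $\tau=\varepsilon=1/d$. For every constant $C$ and all sufficiently large $d$, no PU or PN formulation of complexity $d^C$ $\varepsilon$-solves this problem. This remains true if $\pi=1/2$ and $f$ is a decision list.*

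Here a *decision list* scans coordinates in a fixed order and outputs the sign attached to the first one that equals 1. It is a linear classifier with geometrically decreasing weights.

## 5. Discussion

In this section, we relate the results to earlier work and describe their scope.

Long & Servedio (2010) showed that label noise defeats convex potentials of a linear score. Daniely et al. (2014) proved lower bounds for such losses with arbitrary feature maps, in the agnostic setting. Theorem 6 places no structure on the loss or the decoder. Chornomaz et al. (2025) study a notion of reduction close to Eq. (2), and bound the dimension of the convex problem by topological arguments.

The closest work is that of Feldman et al. (2017), who solve stochastic convex programs with statistical queries. Theorem 1 adds a logarithmic bound on the label-dependent rounds, which is what makes efficiently solvable problems accessible. Daniely & Feldman (2019) proved that decision lists are hard when all label-dependent queries are fixed in advance. The proof of Theorem 6 gives a superpolynomial bound for any constant number of rounds. By contrast, gradient descent on suitably designed non-convex models can simulate every statistical query algorithm (Abbe et al., 2021b).

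Our results have three limitations.

- They bound the accuracy needed in Eq. (2), and say nothing about exact minimizers. Some such restriction is unavoidable, since Theorem 2 makes any mean algorithm convex at exponentially fine accuracy.
- Theorem 6 uses a noise rate close to $1/2$ and a formulation that is fixed for all marginals. For linear classifiers, the cases of constant noise and of no noise remain open. In Theorems 4 and 5, the formulation may depend on the unlabeled data. In no case may it depend on the labeled sample.
- Complexity does not include the time needed to evaluate a loss. This strengthens the lower bounds, but we do not claim efficient evaluation in the upper bounds.

## 6. Theoretical Analysis

In this section, we state the four lemmas behind the theorems.

First, consider minimizing a PU objective with $\eta\le b\le1$. We write
$$J=\mathbb E_X[L_{\rm U}+bL_{\rm P}]-\mathbb E_X[(b-\eta)L_{\rm P}]$$
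and repeatedly linearize the second term. This is a non-smooth, inexact form of the Bregman gradient method (Bauschke et al., 2017; Lu et al., 2018). Preconditioning by a cheaper objective also appears in Shamir et al. (2014) and Woodworth et al. (2023).

Translate $\Theta$ so that $0\in\Theta$. Fix subgradients $\nabla L_{\rm P}$ and $\nabla L_{\rm U}$ of norm at most 1. They exist because a convex 1-Lipschitz function on $\Theta$ extends to one on $\mathbb R^m$. We maintain affine functions
$$A_t(\theta;x)=c_t(x)+\langle g_t(x),\theta\rangle,$$
each an average of tangents of $L_{\rm P}(\cdot\,;x)$ at points of $\Theta$. Hence $\|g_t\|\le1$, and $0\le L_{\rm P}-A_t\le2$ on $\Theta$. We take $A_0$ to be the tangent at $0$. All answers are projected onto the unit ball, which does not increase their errors. Round $t+1$ has three steps.

1. Make the P-query $g_t$, with answer $\hat w$.
2. Set $\theta^1=0$. For $i=1,\dots,M$, make the U-query $\frac13\big(\nabla L_{\rm U}(\theta^i;\cdot)+b\nabla L_{\rm P}(\theta^i;\cdot)-bg_t\big)$, with answer $\hat u_i$. Let $\theta^{i+1}$ be the projection of $\theta^i-(3\hat u_i+\hat w)/(4\sqrt M)$ onto $\Theta$.
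3. Let $\theta_{t+1}$ be the average of $\theta^1,\dots,\theta^M$, and let $A_{t+1}$ be the average of the tangents at these points.

Fix a minimizer $\theta^*$, and put $G_t=J(\theta_t)-J(\theta^*)$ and $D_t(x)=L_{\rm P}(\theta^*;x)-A_t(\theta^*;x)\in[0,2]$.

**Lemma 7.** *If the P-answer in round $t+1$ has error $e_{\rm P}$ and the U-answers have errors at most $e_{\rm U}$, then*
$$G_{t+1}+b\,\mathbb E_X[D_{t+1}]\le\mathbb E_X[(b-\eta)D_t]+\frac4{\sqrt M}+e_{\rm P}+3e_{\rm U}.$$

Second, consider encoding a sequence of decisions in one objective, for a fixed marginal. Let $V_1,\dots,V_R\subseteq\{0,1\}^K$ and $\beta_1,\dots,\beta_R\in[-2,2]^K$. For each history $z\in V_1\times\dots\times V_{t-1}$, let $C_z:\mathcal X\to[-1,1]^K$ be a cost vector. Let $\kappa_t(x)$ be the maximum of $|\langle C_z(x),v\rangle|$ over these histories and $v\in V_t$. Suppose that $\mathbb E_X[\kappa_t]\le\kappa$ for all $t$, and let $0<\sigma\le\kappa$.

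**Lemma 8.** *There is a PU formulation, with $N=\lceil24K^2R\,\sigma^{-1}(8\kappa/\sigma)^R\rceil$, that has the following property. If an instance and a sequence $z^*\in V_1\times\dots\times V_R$ satisfy*
$$\big\langle\beta_t+\mathbb E_X[\eta C_{z^*_{<t}}],\,v-z_t^*\big\rangle\ge\sigma\|v-z_t^*\|_1\quad\text{for all }t\text{ and }v\in V_t,\tag{3}$$
*then $z^*$ is recovered by rounding any $\theta$ with $J(\theta)\le\min J+1/N$.*

Finally, consider hiding a decision list from queries. The next lemma is a dual form of Beigel's (1994) ODD-MAX-BIT argument, on a constant number of coordinates (see also Buhrman et al., 2007).

**Lemma 9.** *Let $K,H\ge1$ and $k=8^K$. There is a function $\psi:\{0,\dots,H\}^k\to\mathbb R$ with $\max|\psi|=1$ and $\psi(z)=|\psi(z)|(-1)^{\max_lz_l}$ such that $|\sum_z\psi(z)\phi(z)|\le2^{-H}$ for every complex function $\phi$ that depends on at most $K$ coordinates and has $|\phi|\le1$.*

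The last lemma is a version of Sherstov's (2011) pattern matrix bound. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_{k'}$ be a product of finite cyclic groups. A *block* is a pair $(i,c)\in\{1,\dots,B\}^{k'}\times\Gamma$. A *key* $s$ consists of independent uniform elements $s_{l,1},\dots,s_{l,B}\in\Gamma_l$ for each $l$. The *hidden value* of the block is $(c_l+s_{l,i_l})_l\in\Gamma$. For $F:\Gamma\to\mathbb R$, let $F_s(i,c)$ be $F$ at the hidden value. Let $\hat F(\alpha)$ be the Fourier coefficients of $F$, and let $|\alpha|$ count the nonzero coordinates of $\alpha$.

**Lemma 10.** *For every vector-valued function $g$ of a uniform block with $\|g\|\le1$,*
$$\mathbb E_s\big\|\mathbb E_{i,c}[F_s\,g]\big\|\le\max_\alpha|\hat F(\alpha)|\,B^{-|\alpha|/2}.$$

## 7. Conclusion

A linear composite loss reads one mean of the positive class. We showed that, when the classes overlap, an arbitrary convex loss reads the equivalent of logarithmically many, and we proved a converse for known marginals. Problems that need more adaptivity have no well-conditioned convex formulation, even when they are easy to solve. They include noisy linear classification, and a separable problem on which the only obstacle to convexity is the absence of negative labels.

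## A. Proofs

### A.1. Proof of Lemma 7

Let $v_i=3\hat u_i+\hat w$, so that $\|v_i\|\le4$, and let $\lambda=1/(4\sqrt M)$. Projection gives
$$\|\theta^{i+1}-\theta^*\|^2\le\|\theta^i-\theta^*\|^2-2\lambda\langle v_i,\theta^i-\theta^*\rangle+16\lambda^2.$$
Summing yields $\frac1M\sum_i\langle v_i,\theta^i-\theta^*\rangle\le4/\sqrt M$. The vector $v_i$ is within $e_{\rm P}+3e_{\rm U}$ of
$$\bar v_i=\mathbb E_X\big[\nabla L_{\rm U}(\theta^i)+b\nabla L_{\rm P}(\theta^i)-(b-\eta)g_t\big].$$
Let $A^i$ be the tangent of $L_{\rm P}$ at $\theta^i$. For every $x$,
$$\begin{aligned}
\langle\nabla L_{\rm U}(\theta^i),\theta^i-\theta^*\rangle&\ge L_{\rm U}(\theta^i)-L_{\rm U}(\theta^*),\\
\langle\nabla L_{\rm P}(\theta^i),\theta^i-\theta^*\rangle&=L_{\rm P}(\theta^i)-A^i(\theta^*),\\
\langle g_t,\theta^i-\theta^*\rangle&\le L_{\rm P}(\theta^i)-A_t(\theta^*).
\end{aligned}$$
Since $b-\eta\ge0$, these combine to
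$$\langle\bar v_i,\theta^i-\theta^*\rangle\ge J(\theta^i)-J(\theta^*)+b\,\mathbb E_X[L_{\rm P}(\theta^*)-A^i(\theta^*)]-\mathbb E_X[(b-\eta)D_t].$$
Average over $i$, and use the convexity of $J$ and $\|\theta^i-\theta^*\|\le1$. □

### A.2. Proof of Lemma 8

Let $\Theta=\prod_t\operatorname{conv}V_t$, with components $\theta_1,\dots,\theta_R$, and let $w=\sigma/(8\kappa)\le1/8$. Define
$$L_{\rm P}=\sum_tw^t\max_z\big\{\langle C_z(x),\theta_t\rangle-2\kappa_t(x)\|\theta_{<t}-z\|_1\big\},\qquad L_{\rm U}=\sum_tw^t\langle\beta_t,\theta_t\rangle,$$
where $z$ ranges over histories of length $t-1$. The $\ell_1$ distance to a Boolean vector is affine on the unit cube. Hence $L_{\rm P}$ is convex, and Eq. (3) extends to $v\in\operatorname{conv}V_t$.

At $\theta=z^*$, the $t$-th maximum is attained at $z^*_{<t}$, because every other history gives at most $-\kappa_t(x)$. At a general $\theta$, we bound the maximum from below by the same history. With $e_t=\|\theta_t-z_t^*\|_1$,
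$$J(\theta)-J(z^*)\ge\sum_tw^t\Big(\sigma e_t-2\kappa\sum_{i<t}e_i\Big)\ge(\sigma-4\kappa w)\sum_tw^te_t\ge\frac{\sigma w^R}2\sum_te_t.$$
Accuracy $\sigma w^R/8$ therefore forces $\|\theta-z^*\|_1\le1/4$, and rounding recovers $z^*$. The diameter is at most $\sqrt{KR}$. Since $\kappa_t\le K$, the Lipschitz constants are at most $3K\sqrt{KR}$. Rescaling gives the stated $N$. □

### A.3. Proof of Lemma 9

Let $t_i=8^i$ for $0\le i\le K$, and let $\alpha_i=\prod_{l\ne i}t_l/(t_l-t_i)$. By Lagrange interpolation, $q(0)=\sum_i\alpha_iq(t_i)$ for every polynomial $q$ of degree at most $K$. We have $\alpha_0>0$. Since $\prod_{r\ge1}(1-8^{-r})\ge6/7$, we also have $|\alpha_i|\le\frac76\,7^{-i}$. The negative $\alpha_i$ therefore have total absolute value less than $1/2$.

Let $T_{l,t}$ be the operator on measures that overwrites a uniformly random set of $t$ coordinates with the symbol $l$. Write $\nu\equiv\nu'$ if two signed measures agree on all functions of at most $K$ coordinates. The probability that the random set meets a given set of at most $K$ coordinates in a given subset is a polynomial in $t$ of degree at most $K$. Hence
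$$\nu\equiv T_l^+\nu-T_l^-\nu,\qquad T_l^\pm=\sum_{i:\,\pm\alpha_i>0}|\alpha_i|\,T_{l,t_i}.$$
Let $\nu_0$ be the unit mass at the zero vector, and let $\nu_l=T_l^-\nu_{l-1}$. Then $T_l^+\nu_{l-1}\equiv\nu_{l-1}+\nu_l$, so the following sum telescopes:
$$\Psi:=\nu_0+\sum_{l=1}^H(-1)^lT_l^+\nu_{l-1}\equiv(-1)^H\nu_H.$$
The measure $T_l^+\nu_{l-1}$ is nonnegative and supported on vectors with maximum $l$, so $\Psi$ has the required signs. The mass of $\nu_H$ is at most $2^{-H}$, and $\Psi(0)=1$. Take $\psi=\Psi/\max|\Psi|$. □

### A.4. Proof of Lemma 10

Let $\omega_\alpha$ be the characters of $\Gamma$, and put $g_\alpha(i)=\mathbb E_c[\omega_\alpha(c)g(i,c)]$. Let $i_\alpha$ be the restriction of $i$ to the support of $\alpha$, and let $\bar g_\alpha(i_\alpha)$ be the average of $g_\alpha$ over the other indices. Then
$$\mathbb E_{i,c}[F_sg]=\sum_\alpha\hat F(\alpha)B^{-|\alpha|}\sum_{i_\alpha}\omega_\alpha\big((s_{l,i_l})_l\big)\,\bar g_\alpha(i_\alpha).$$
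Distinct pairs $(\alpha,i_\alpha)$ give distinct characters of $s$. Therefore
$$\mathbb E_s\|\mathbb E_{i,c}[F_sg]\|^2=\sum_\alpha|\hat F(\alpha)|^2B^{-|\alpha|}\,\mathbb E\|\bar g_\alpha\|^2.$$
By Jensen's inequality and Parseval's identity, $\sum_\alpha\mathbb E\|\bar g_\alpha\|^2\le\mathbb E\|g\|^2\le1$. Taking square roots finishes the proof. □

### A.5. Proof of Theorem 1

Run the procedure of Section 6 for $R$ rounds, with $M=(32NR)^2$ and $Q=RM$. Put $Z_t=b\,\mathbb E_X[D_t]$, so that $0\le Z_t\le2$. Since $b-\eta\le\rho b$, Lemma 7 gives
$$G_{t+1}+Z_{t+1}\le\rho Z_t+\frac4{\sqrt M}+\frac4Q\le\rho Z_t+\frac1{4NR}.$$
All $G_t$ are nonnegative, so $G_R\le2\rho^R+1/(4N)\le1/(2N)$. Output $h_{\theta_R}$ and apply Eq. (2).

For a PN formulation, use patterns $(x,y')$, where $y'$ is an independent uniform sign. Give them the posterior $p(y'\mid x)\in[a,b]$. Let the positive loss be $L_{\rm P}$ if $y'=1$ and $L_{\rm N}$ otherwise, and let the unlabeled loss be zero. This PU objective equals $J/2$, so accuracy $1/(2N)$ suffices.

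A U-query on the enlarged domain is a U-query on $\mathcal X$. A P-query $g$ on the enlarged domain has value
$$\mathbb E_X\Big[\eta\,\frac{g(\cdot,1)-g(\cdot,-1)}2\Big]+\mathbb E_X\Big[\frac{g(\cdot,-1)}2\Big],$$
which takes one query of each kind. The cost at most doubles. □

### A.6. Proof of Theorem 2

Fix the algorithm's coins. Its U-queries can be answered exactly, since the marginal is known.

Let $q=4Q^2$. For a P-query $g$, let $e_1,\dots,e_q$ be leading orthonormal eigenvectors of $\mathbb E_X[gg^\top]$, adding zero coordinates if necessary. Put $\phi_i=\langle g,e_i\rangle\in[-1,1]$. The trace is at most 1, so every unit vector $e$ orthogonal to the $e_i$ satisfies
$$|\langle\mathbb E_X[\eta g],e\rangle|\le\mathbb E_X[\langle g,e\rangle^2]^{1/2}\le q^{-1/2}.$$
Estimates of the $q$ numbers $\mathbb E_X[\eta\phi_i]$ within $1/q$ thus give an answer with error at most $2q^{-1/2}=1/Q$.

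We round these numbers on a randomly shifted grid, as in Impagliazzo et al. (2022). Draw independent uniform $r_1,\dots,r_R\in[0,1)$. In round $t$, for $i\le q$ and $-q-1\le l\le q$, let the bit $(z_t^*)_{i,l}$ record whether
$$\mathbb E_X[\eta\phi_i]>(\beta_t)_{i,l}:=(l+r_t)/q.$$
These $K=q(2q+2)$ bits determine a valid answer. Each history $z$ thus determines the next query, and we set $(C_z)_{i,l}=-\phi_i$ for that query. For histories that cannot arise, set $C_z=0$.

Take $V_t=\{0,1\}^K$, $\kappa=K$ and $\sigma=\varepsilon/(4q^2R)$. Along the true history, the query of round $t$ does not depend on $r_t$. Each number $\mathbb E_X[\eta\phi_i]$ is therefore within $\sigma$ of a grid point with probability at most $2q\sigma$. With probability at least $1-\varepsilon/2$ this never happens, and then Eq. (3) holds.

Lemma 8 gives complexity $(RQ/\varepsilon)^{O(R)}$. The decoder rounds $\theta$ and returns the algorithm's output on the resulting history. □

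### A.7. Proof of Corollary 3

The posteriors of $\mathcal P_\tau$ and $\mathcal P_1$ satisfy $\eta_\tau=(1-\tau)/2+\tau\eta_1$. Since the marginal is known, a mean algorithm for $\mathcal P_\tau$ gives one for $\mathcal P_1$ with the same rounds and cost. In the other direction, the cost becomes $\lceil Q/\tau\rceil$. Theorem 2 now proves both "if" statements.

For the converses, apply Theorem 1 with $a=(1-\tau)/2$ and $b=(1+\tau)/2$, so that $\rho=2\tau/(1+\tau)$. In (a), choose $\tau=\varepsilon/(2d)$. Then $N=\operatorname{poly}(d/\varepsilon)$ and $\rho\le\varepsilon/d$, so $R=O(1)$. In (b), $\rho$ is a constant below 1, so $R=O(\log 8N)$. □

### A.8. Proof of Theorem 4

The construction is related to masked parities (Kasiviswanathan et al., 2011) and staircase functions (Abbe et al., 2021a). Write $\chi=\chi_{s_{\le j}}(u)$ and $\xi=\chi_s(v)$. Then
$$\eta=\tfrac34-\tfrac14(\chi+\xi+\chi\xi),\qquad 1-\eta\le\tfrac12(1+\xi).\tag{4}$$
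By orthogonality of characters, for a string $z$ of length $l$,
$$\mathbb E_X\big[\eta\,\mathbf 1[j=l]\,\chi_z(u)\big]=-\frac{\mathbf 1[z=s_{\le l}]}{4d}.\tag{5}$$

**Part (a).** Given $s_{\le l-1}$, estimate Eq. (5) for its two extensions and keep the one with the smaller value. By Hoeffding's inequality, $O(d^2\log d)$ positive samples estimate the $2d$ quantities along the true path within $1/(10d)$, with high probability.

**Part (b).** We use a maximum over nearly orthogonal vectors, a device also used by Feldman (2016). Let $\delta=1/(20d)$. Choose unit vectors $e_z$, one for each string of length at most $d$, with $|\langle e_z,e_{z'}\rangle|\le\delta$ for $z\ne z'$. Normalized random sign vectors in dimension $O(d^3)$ suffice. Let $\theta=(\theta_1,\dots,\theta_d)$ range over a product of unit balls, and fix $\theta_0=e_\emptyset$.

If $u_j=1$, each string $z$ of length $j-1$ has a unique one-bit extension $z^+$ with $\chi_{z^+}(u)=1$. Put $L_{\rm P}=0$ and
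$$L_{\rm N}(\theta;x)=\max_z\big\{\langle e_z,\theta_{j-1}\rangle-\langle e_{z^+},\theta_j\rangle\big\}$$
when $u_j=1$, and $L_{\rm N}=0$ otherwise.

For a negative pattern, the extension of $s_{\le j-1}$ is $s_{\le j}$. For each $j$, the negative patterns with $u_j=1$ have mass $1/(8d)$. Telescoping gives
$$J(\theta)\ge\frac{1-\langle e_s,\theta_d\rangle}{8d}.$$
At $\theta_j=e_{s_{\le j}}$, the loss of each negative pattern is at most $2\delta$, so $\min J\le\delta/4=1/(80d)$. Accuracy $1/(80d)$ thus implies $\langle e_s,\theta_d\rangle\ge0.8$. No other string $z$ reaches $0.8$, since $\|e_s+e_z\|<1.6$. So $s$ can be decoded. The diameter is $2\sqrt d$ and the Lipschitz constant is $\sqrt2$, which gives $N=O(d^{3/2})$.

**Part (c), upper bound.** Split $s$ into $R=\lceil d/k\rceil$ consecutive pieces of length at most $k=\lceil\sqrt d\rceil$, the $t$-th ending at position $l_t$. Let $K=2^k$, and let $V_t$ consist of standard basis vectors, one for each value of the $t$-th piece. Identify histories with prefixes. The cost of extending a prefix $z$ by $z'$ is $\mathbf 1[j=l_t]\,\chi_{zz'}(u)$, and $\beta_t=0$.

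We may take $\kappa=1/d$. By Eq. (5), Eq. (3) holds with $\sigma=1/(8d)$. Lemma 8 gives $N=O(4^kd^2\,64^R)=2^{O(\sqrt d)}$.

**Part (c), lower bound.** Theorem 1 does not apply, because $\eta$ vanishes on the negative class. Instead we use that the half of the domain where $\xi=-1$ is entirely positive and cannot be located without the whole secret.

Let $\omega$ be a random character of $(u,v)$ that equals any given character with probability at most $2^{-k}$. By Parseval's identity and Jensen's inequality, every fixed $g$ with $\|g\|\le1$ satisfies
$$\mathbb E_\omega\|\mathbb E_{u,v}[\omega g]\|\le2^{-k/2}.\tag{6}$$
We apply this separately for each $j$ and then average over $j$.

Let $R=\lfloor\sqrt{d/2}\rfloor-1$ and $k=2R$, so that $(R+1)k\le d$. We may assume $R\ge1$, since the bound is trivial otherwise. Fix the draw of the formulation, and let $s$ be uniform. Run the procedure of Section 6 with $b=1$, $M=2^k$ and exact U-answers. Answer the P-query $g_t$ by
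$$\mathbb E_X\Big[\Big(\tfrac34-\tfrac14\chi\,\mathbf 1[j\le(t+1)k]\Big)g_t\Big].$$
By induction, $\theta_t$ and $A_t$ depend only on the first $tk$ bits of $s$.

Condition on these bits. The terms omitted from Eq. (4) are $\xi$, $\chi\xi$, and $\chi$ for $j>(t+1)k$. Each is a character that determines at least $k$ further bits. Hence Eq. (6) gives $\mathbb E_s[e_{\rm P}]\le2^{-k/2}$.

Put $Z_t=\mathbb E_X[(1-\xi)D_t]\in[0,2]$. In Lemma 7, use $1-\eta\le(1+\xi)/2$ and subtract $\mathbb E_X[\xi D_{t+1}]$ from both sides:
$$G_{t+1}+Z_{t+1}\le\tfrac12Z_t+\mathbb E_X[\xi(D_t-D_{t+1})]+4\cdot2^{-k/2}+e_{\rm P}.$$
Although $\theta^*$ depends on all of $s$, the nonlinear term $L_{\rm P}(\theta^*;x)$ cancels in $D_t-D_{t+1}$. Since $\|\theta^*\|\le1$,
$$|\mathbb E_X[\xi(D_t-D_{t+1})]|\le|\mathbb E_X[\xi(c_{t+1}-c_t)]|+\|\mathbb E_X[\xi(g_{t+1}-g_t)]\|.$$
We have $\|g_{t+1}-g_t\|\le2$. Also $|c_{t+1}-c_t|\le2$, since both numbers lie in $[L_{\rm P}(0;x)-2,L_{\rm P}(0;x)]$. These differences depend only on the first $Rk\le d-k$ bits. By Eq. (6), the right side has expectation at most $4\cdot2^{-k/2}$. Therefore
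$$\mathbb E_s[G_{t+1}+Z_{t+1}]\le\tfrac12\mathbb E_s[Z_t]+9\cdot2^{-R},\qquad\text{and so}\qquad\mathbb E_s[G_R]\le20\cdot2^{-R}.$$

Let $h=h_{\theta_R}$. Where $\chi=1$, the label is $-\xi$. The error of $h$ is thus at least $\frac14+\frac14\mathbb E_X[h(\xi+\chi\xi)]$. As $h$ does not depend on the last $k$ bits, Eq. (6) and Markov's inequality show that its error is at most $1/5$ with probability at most $10\cdot2^{-k/2}$.

Now average over the draw of the formulation. Eq. (2) implies
$$\tfrac45\le\Pr[G_R>1/N]+10\cdot2^{-R}\le30N\,2^{-R}.$$
Since $R>\sqrt{d/2}-2$, the bound follows.

**Part (d).** If $L_{\rm P}$ is affine, then $D_t=0$. Run one round as above, with $k=\lfloor d/2\rfloor$. Lemma 7 gives $\mathbb E_s[G_1]\le5\cdot2^{-k/2}$. The same final step gives $4/5\le15N\,2^{-k/2}$. □

### A.9. Proof of Theorem 5

The right side of Eq. (5) becomes $\tau\,\mathbf 1[z=s_{\le l}]/(2d)$. The algorithm and the upper bound of Appendix A.8 apply with the sign reversed and $\sigma=\tau/(4d)$.

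For the lower bound, assume $N\ge2$. Theorem 1 gives a mean algorithm with $R=O(\log N)$ and $Q=N^{O(1)}$. Let $k=\lfloor d/(2R+2)\rfloor$, and draw $s$ uniformly. Answer U-queries exactly, and answer the $t$-th P-query using the posterior $(1+\tau\chi\,\mathbf 1[j\le tk])/2$. By Eq. (6) and Markov's inequality, some answer is invalid with probability at most $RQ\,2^{-k/2}$.

The output $h$ depends only on the first $Rk\le d/2-k$ bits. Its error is at least $\frac14-\frac12|\mathbb E_X[\mathbf 1[j>d/2]\,h\chi]|$. By Eq. (6), this is at most $1/5$ with probability at most $10\cdot2^{-k/2}$. Hence $4/5\le(RQ+10)2^{-k/2}$, so $k=O(\log N)$. It follows that $d\le(2R+2)(k+1)=O(\log^2N)$. □

### A.10. Proof of Theorem 6

Let $C$ be a positive integer, and suppose that a formulation of complexity $d^C$ exists. Here $\rho\le2/d$. For large $d$, Theorem 1 gives a mean algorithm with at most $R=C+1$ rounds and cost $Q=O(d^{2C})$. We construct a random instance on which it fails.

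**One block.** Set
$$S=R+1,\qquad K=4S(4C+1),\qquad B=\lfloor d^{1/(2S)}\rfloor,\qquad H=\lceil K\log_2B\rceil,$$
and let $\Delta=B^{-K/2}=O(d^{-4C-1})$. Take $k$ and $\psi$ from Lemma 9. Use blocks with hidden values $(z,w)\in\mathbb Z_{H+1}^k\times\mathbb Z_2^{K+1}$, so that $k'=k+K+1$. Define
$$\mu=1+(-1)^{\sum_lw_l}\big(|\psi(z)|-1\big),\qquad e=\mathbf 1[w\ne0],\qquad t=\mathbf 1[w=0]\,(-1)^{\max_lz_l}.$$
The function $\mu$ is nonnegative and has mean 1.

The Fourier coefficients of $\mu-1$ vanish for $|\alpha|\le K$. By Lemma 9, those of $\mu t=\mathbf 1[w=0]\psi(z)$ are at most $2^{-H}\le\Delta$ in modulus for $|\alpha|\le K$. Both functions are bounded by 1. For both, the bound in Lemma 10 is therefore at most $\Delta$.

**The instance.** A pattern consists of a sign $x_0$ and $S$ blocks, with independent keys $s^1,\dots,s^S$. Let $\mu_j,e_j,t_j$ be the above functions of the $j$-th hidden value, and put $W_r=\mu_1\cdots\mu_r$. The marginal has density $W_S$ with respect to the uniform distribution, whose expectation we write as $\mathbb E_0$. Define
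$$f_{S+1}=1,\qquad f_j=e_j+t_jf_{j+1},\qquad f=x_0f_1.$$
Each $f_j$ takes values $\pm1$, and the factor $x_0$ makes $\pi=1/2$.

Call an indicator of one value of a pair $(i_l,c_l)$ in a block an *atom*. Given the key, an atom fixes one hidden coordinate. Encode the pattern by all conjunctions of a value of $x_0$ with at most one atom from each block. This encoding is injective and does not depend on the keys. It has at most $2(1+k'B(H+1))^S\le d$ coordinates for large $d$, and we pad it with zeros.

In this encoding, $f$ is a decision list. Indeed, $f_{S+1}$ is a list with one rule, which always applies. A list for $f_j$ begins with the atoms of block $j$ that force some $w_l=1$, each with output $+1$. Then, for $r=H,\dots,0$ and each atom forcing some $z_l=r$, append the list for $f_{j+1}$, with every rule conjoined with that atom and every output multiplied by $(-1)^r$. Finally, take one copy of the list for $f_1$ for each value of $x_0$, with outputs multiplied by that value.

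**Hiding a key.** Let $F$ be $\mu_j-1$ or $\mu_jt_j$. Let $g$ be a function of the pattern that does not depend on $s^j$, and whose norm is at most a product of distinct factors $\mu_l$ with $l\ne j$. Then
$$\mathbb E_{s^j}\|\mathbb E_0[Fg]\|\le\Delta.\tag{7}$$
To see this, fix the other keys and average $g$ over everything except block $j$. The result has norm at most 1, so Lemma 10 applies.

**Answering the queries.** Fix the algorithm's coins. We answer so that, after $r$ P-queries, its state depends only on $s^1,\dots,s^r$.

Answer a U-query $g$ by $\mathbb E_0[W_rg]$. Since
$$W_S-W_r=\sum_{j>r}W_{j-1}(\mu_j-1),$$
Eq. (7) bounds the expected error by $(S-r)\Delta$.

For the next P-query $g$, write
$$f=\tilde f+x_0\,t_1\cdots t_{r+1}\,f_{r+2},\qquad\tilde f=x_0\sum_{j\le r+1}t_1\cdots t_{j-1}\,e_j.$$
Here $|\tilde f|\le1$, and $\tilde f$ depends only on the first $r+1$ keys. Answer by $\mathbb E_0[W_{r+1}(1+\tau\tilde f)g/2]$. Dropping the second part of $f$ costs at most $\Delta$ in expectation, by Eq. (7) with $F=\mu_{r+1}t_{r+1}$. Replacing $W_S$ by $W_{r+1}$ costs at most $(S-r-1)\Delta$, as for a U-query.

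Every answer thus has expected error at most $S\Delta$. By Markov's inequality and a union bound, all answers are valid except with probability $(Q+R)QS\Delta=O(1/d)$.

**The output.** The output $h$ does not depend on $s^S$. The event that $w=0$ in every block has marginal probability at least
$$p_0=\big(2^{K+1}(H+1)^k\big)^{-S}=1/\operatorname{polylog}(d).$$
On this event $f=x_0t_1\cdots t_S$, and elsewhere this product vanishes. The error of $h$ is therefore at least
$$\tfrac12\big(p_0-|\mathbb E_0[W_S\,x_0t_1\cdots t_S\,h]|\big).$$
By Eq. (7) with $F=\mu_St_S$, this is at least $p_0/4>1/d$, except with probability at most $2\Delta/p_0=o(1)$.

With probability $1-o(1)$ over the keys and the coins, the algorithm receives valid answers and has error greater than $\varepsilon$. This contradicts its guarantee. □
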